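# Strong duality in cone constrained nonconvex optimization: a short proof by a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of three theorems of Flores-Bazán and Mastroeni on strong duality for a cone constrained problem with finite optimal value and a locally convex constraint space. These are their general characterization and their two characterizations under Slater-type conditions, stated with the quasi interior and the quasi relative interior. We show that strong duality fails exactly when the closed convex cone generated by the extended image is a cylinder. This takes one separation of a point from a closed convex cone, after which both Slater-type theorems follow from the definitions. No convexity of the data is assumed.

**Key words.** Strong duality, quasi relative interior, nonconvex optimization, image space.

## 1 Introduction

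The aim of this note is to simplify the proof of the main results of Flores-Bazán and Mastroeni [6], without adding hypotheses or dropping conclusions.

Let $Y$ be a real Hausdorff locally convex space with dual $Y^*$, let $P\subseteq Y$ be a nonempty convex cone, and let $C$ be a nonempty set. For $f:C\to\mathbb R$ and $g:C\to Y$, consider the problem

$$\mu\doteq\inf_{x\in K}f(x),\qquad K\doteq\{x\in C:\ g(x)\in-P\},\tag{1.1}$$

and its Lagrangian dual

$$\sup_{\lambda^*\in P^*}\ \inf_{x\in C}\,[f(x)+\langle\lambda^*,g(x)\rangle],\tag{1.2}$$

where $P^*$ consists of the elements of $Y^*$ that are nonnegative on $P$. *Strong duality* means that the supremum in (1.2) is attained and equals $\mu$. Throughout, $\mu$ is finite, so $K\neq\emptyset$. Problem (1.1) need not have a solution.

Since $P$ may have empty interior, conditions for strong duality are often stated with the quasi relative interior of Borwein and Lewis [1]. Under convexity assumptions, such conditions were obtained in [2, 3, 4, 8]. For nonconvex data, Theorem 3.2 of [6] characterizes strong duality without a constraint qualification. The two main theorems of that paper, Theorems 3.5 and 3.6, characterize it when $0$ lies, respectively, in the quasi interior or the quasi relative interior of the convex hull of $g(C)+P$. Zălinescu [12] later refined results of this type through the subdifferentiability of a function associated with a set of epigraph type.

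The Slater-type proofs in [2, 6] follow a common plan. A dual description of the quasi (relative) interior supplies a Fritz John multiplier, and a further argument shows that the coefficient of $f$ is not zero. We need neither step. We show that, if strong duality fails, the closed convex cone generated by the extended image is the product of $\mathbb R$ and the closed convex cone generated by $g(C)+P$. The two Slater-type theorems then amount to the fact that $\mathbb R\times S$ is the whole space, or a subspace, when $S$ is.

Section 2 fixes the notation and states the one result that the main proof quotes. Section 3 proves the three theorems. Section 4 gives two consequences and compares the argument with earlier ones.

## 2 Notation and preliminaries

Let $Z$ be a real Hausdorff locally convex space and $\emptyset\ne M\subseteq Z$. We write $\operatorname{co}M$ for the convex hull of $M$, $\operatorname{cone}M\doteq\bigcup_{t\ge0}tM$, and $\overline{\operatorname{cone}}\,M$ for the closure of $\operatorname{cone}M$. Thus $\overline{\operatorname{cone}}(\operatorname{co}M)$ is the smallest closed convex cone containing $M$. We set $\mathbb R_+\doteq[0,+\infty[$ and $\mathbb R_{++}\doteq\,]0,+\infty[$.

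A point $a$ of a convex set $A\subseteq Z$ belongs to

(*a*) the *quasi interior* $\operatorname{qi}A$ if $\overline{\operatorname{cone}}(A-a)=Z$;

(*b*) the *quasi relative interior* $\operatorname{qri}A$ if $\overline{\operatorname{cone}}(A-a)$ is a linear subspace.

By homogeneity, a linear functional that is bounded below on a nonempty cone has infimum $0$ there. Hence the strict separation of a point from a closed convex set [11, Theorem 3.4(b)] takes the following form, after rescaling.

**Theorem 2.1.** *Let $Q\subseteq Z$ be a nonempty closed convex cone and $z\in Z$. Then $z\notin Q$ if and only if some continuous linear functional is nonnegative on $Q$ and equals $-1$ at $z$.*

## 3 Lagrangian strong duality: the main results

Call $\lambda^*\in Y^*$ a *multiplier* if

$$\lambda^*\in P^*\quad\text{and}\quad f(x)+\langle\lambda^*,g(x)\rangle\ge\mu\quad\forall\,x\in C.\tag{3.1}$$

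For $\lambda^*\in P^*$ we have $\langle\lambda^*,g(x)\rangle\le0$ on $K$, so the inner infimum in (1.2) never exceeds $\mu$. Strong duality therefore holds if and only if a multiplier exists.

Following [6, 7], we consider the extended image and its projection on $Y$,

$$\mathcal E_\mu\doteq\{(f(x)-\mu+t,\ g(x)+p):\ x\in C,\ t\ge0,\ p\in P\},\qquad D\doteq g(C)+P,$$

together with the cones

$$Q\doteq\overline{\operatorname{cone}}(\operatorname{co}\mathcal E_\mu),\qquad S\doteq\overline{\operatorname{cone}}(\operatorname{co}D).$$

Note that $0\in D$, because $K\ne\emptyset$.

In the next theorem, the equivalence of (*a*) and (*b*) is [6, Theorem 3.2]. Condition (*c*) is what shortens the remaining proofs.

**Theorem 3.1.** *If $\mu$ is finite, the following are equivalent:*

(*a*) *strong duality holds for* (1.1);

(*b*) $(-1,0)\notin Q$, *that is,* $Q\cap(-\mathbb R_{++}\times\{0\})=\emptyset$;

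(*c*) $Q\ne\mathbb R\times S$.

*Moreover, every multiplier $\lambda^*$ satisfies*

$$\mu=\inf\{f(x):\ x\in C,\ \langle\lambda^*,g(x)\rangle\le0\},\tag{3.2}$$

*and $\langle\lambda^*,g(\bar x)\rangle=0$ for every solution $\bar x$ of* (1.1).

*Proof.* (*a*) $\Leftrightarrow$ (*b*). A functional $\lambda^*\in Y^*$ is a multiplier if and only if

$$u+\langle\lambda^*,v\rangle\ge0\quad\forall\,(u,v)\in\mathcal E_\mu.\tag{3.3}$$

Indeed, (3.1) clearly gives (3.3). Conversely, (3.3) with $x$ and $t$ fixed bounds $\lambda^*$ below on $P$, so $\lambda^*\in P^*$, and the choice $t=0$, $p=0$ gives the inequality in (3.1).

Thus (*a*) says that some continuous linear functional on $\mathbb R\times Y$ equals $-1$ at $(-1,0)$ and is nonnegative on $\mathcal E_\mu$, or equivalently on $Q$. By Theorem 2.1, this is (*b*).

(*b*) $\Leftrightarrow$ (*c*). If $Q=\mathbb R\times S$, then $(-1,0)\in Q$. Conversely, if the convex cone $Q$ contains $(-1,0)$, then

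$$\mathcal E_\mu\ \subseteq\ \mathbb R\times D\ =\ \mathcal E_\mu+\mathbb R_+(-1,0)\ \subseteq\ Q.$$

Passing to the closed convex cones generated by these sets, we get $Q=\overline{\operatorname{cone}}(\mathbb R\times\operatorname{co}D)=\mathbb R\times S$.

Finally, let $\lambda^*$ be a multiplier. Every $x\in C$ with $\langle\lambda^*,g(x)\rangle\le0$ satisfies

$$\mu\le f(x)+\langle\lambda^*,g(x)\rangle\le f(x).$$

These points include all of $K$, which gives (3.2). At a solution $\bar x$ both ends equal $\mu$, so $\langle\lambda^*,g(\bar x)\rangle=0$. □

From now on, $A$ denotes either of the sets

$$\operatorname{cone}(\operatorname{co}\mathcal E_\mu),\qquad\operatorname{co}(\mathcal E_\mu\cup\{(0,0)\}).$$

Each is convex, contains $(0,0)$, and lies between $\mathcal E_\mu$ and $Q$. Hence $\overline{\operatorname{cone}}\,A=Q$.

The next two statements are Theorems 3.5 and 3.6 of [6]. The additional assertions made there, namely (3.2) and complementary slackness, were proved above for every multiplier.

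**Theorem 3.2.** *Let $\mu$ be finite and $0\in\operatorname{qi}(\operatorname{co}(g(C)+P))$. Then strong duality holds if and only if $(0,0)\notin\operatorname{qi}A$.*

*Proof.* The hypothesis says that $S=Y$. So Theorem 3.1(*c*) reads $Q\ne\mathbb R\times Y$, which means $(0,0)\notin\operatorname{qi}A$. □

**Theorem 3.3.** *Let $\mu$ be finite and $0\in\operatorname{qri}(\operatorname{co}(g(C)+P))$. Then strong duality holds if and only if $(0,0)\notin\operatorname{qri}A$.*

*Proof.* The hypothesis says that $S$ is a subspace, and $(0,0)\in\operatorname{qri}A$ says that $Q$ is a subspace. If strong duality fails, then $Q=\mathbb R\times S$ by Theorem 3.1, so $Q$ is a subspace. Conversely, let $Q$ be a subspace and take $z\in\mathcal E_\mu$. Since $z+(1,0)\in\mathcal E_\mu$, the difference $(-1,0)$ of these two points lies in $Q$. By Theorem 3.1, strong duality fails. □

## 4 Consequences and comparison with earlier proofs

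The same argument describes the conditions on $A$ when no Slater-type hypothesis is made.

**Corollary 4.1.** *Let $\mu$ be finite. Then $(0,0)\in\operatorname{qri}A$ if and only if strong duality fails and $0\in\operatorname{qri}(\operatorname{co}D)$. The same holds with* qi *in place of* qri *on both sides.*

*Proof.* Each side implies that strong duality fails. For the left side, this is the last step of the proof of Theorem 3.3, which uses nothing about $S$. So on either side $Q=\mathbb R\times S$, and this is a subspace, or the whole space, exactly when $S$ is. □

For convex $\mathcal E_\mu$, the qi version can also be assembled from [2, Propositions 9 and 11, Remark 5, Theorem 10].

The next classical fact is the step from convexity of the image to strong duality in the variational problem of [6, Corollary 5.5]. Here ri denotes the relative interior.

**Corollary 4.2.** *Let $Y=\mathbb R^m$ and let $\mu$ be finite. If $\mathcal E_\mu$ is convex and $0\in\operatorname{ri}D$, then strong duality holds.*

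*Proof.* Since $0\in\operatorname{ri}D$, the cone $S$ is a subspace. Suppose that strong duality fails. Then the convex set $\operatorname{cone}\mathcal E_\mu$ is dense in the subspace $\mathbb R\times S$. A finite dimensional convex set has the same relative interior as its closure [10, Theorem 6.3], so $\operatorname{cone}\mathcal E_\mu=\mathbb R\times S$. Hence $(-s,0)\in\mathcal E_\mu$ for some $s>0$. This gives $x\in K$ with $f(x)\le\mu-s$, a contradiction. □

The following standard example shows the cylinder when $S$ is not a subspace.

**Example 4.3.** Let $C=Y=\mathbb R$, $P=\mathbb R_+$, $f(x)=x$ and $g(x)=x^2$. Then $\mu=0$ and $S=\mathbb R_+$. The points $n(-1/n,1/n^2)$ of $Q$ tend to $(-1,0)$, so strong duality fails and $Q=\mathbb R\times\mathbb R_+$. Yet $(0,0)$ belongs to neither $\operatorname{qi}A$ nor $\operatorname{qri}A$. Thus the Slater-type hypotheses cannot be removed from Theorems 3.2 and 3.3.

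**Remark 4.4. (Comparison of the proofs)** In [6], each of the three theorems has its own separation argument.

- Theorem 3.2 there builds an open convex cone around $(-1,0)$ and separates it from $\operatorname{cone}(\operatorname{co}\mathcal E_\mu)$.
- Theorem 3.5 uses the normal cone description of the quasi interior and a Fritz John theorem (Theorem 3.3 there).
- Theorem 3.6 uses the normal cone description of the quasi relative interior, a proper separation theorem and a second Fritz John theorem (Theorems 2.3 and 3.4 there).

Each proof must then exclude a zero coefficient of $f$ by contradiction. The proof of [2, Theorem 10], for a convex image and the quasi interior hypothesis, also separates at the origin and then excludes a zero coefficient.

Section 3 separates once, and the coefficient of $f$ is $1$ by construction. Linear functionals play no part in the equivalence of (*b*) with (*c*), or with the conditions in Theorems 3.2 and 3.3. Under the respective Slater-type hypotheses, those equivalences therefore hold in every real topological vector space. This includes $Y=L^p[0,1]$ with $0<p<1$, where $Y^*=\{0\}$ and the normal cone descriptions are false. Local convexity is needed only for (*b*) $\Rightarrow$ (*a*), and the closedness of $P$ assumed in [6] is never used.

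**Remark 4.5. (Origin of the ingredients)** Separating a point from a closed convex cone is the usual proof of the Farkas lemma. Testing the existence of multipliers against the negative objective axis comes from image space analysis [5, 7]. The same test was recently used for sharp augmented Lagrangians in [9]. The inclusion $Q\subseteq\mathbb R\times S$ is noted, in the convex case, in [2, Remark 5(b)].

What this note contributes is the use of the *equality case* of that inclusion in place of the Fritz John arguments. The full text of [12] was not available to us, so we can compare only with its general method, whose auxiliary function and subdifferential are not needed here. It may contain statements equivalent to Theorem 3.1(*c*) or Corollary 4.1, and we claim no priority for those statements.
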